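# Dense networks on sampled blanket trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanket theory places the states of a spin network on a tree, in which every node samples exponentially many configurations of the next layer of sites. We ask what the full Hamiltonian of the network does on such a tree. We take a fixed number of uniformly sampled layers, with populations exponentially smaller than the number of layer configurations. For Gaussian networks whose variances are constant on finitely many blocks, convex or not, we determine the limiting pressure at every temperature. It is the minimum of a functional in which each layer has its own temperature. For the Sherrington–Kirkpatrick (SK) model we also describe the Gibbs measure, provided that either the temperature is above the critical one or every layer is sampled at a rate below $1/8$ per site. In these cases the genealogy of the states converges to a Ruelle cascade, without perturbation, and overlaps are determined by the last common ancestor. The SK pressure on the tree is strictly below that of the corresponding generalized random energy model (GREM) whenever the latter has more than one effective level.

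## 1 Introduction

In Blanket theory [1,2], the sites of a network are divided into ordered layers, and states are built by sampling one layer at a time. Franchini [1] argues that, for dilute defects around the ground state, the energies on the resulting tree form a GREM [3] and the weights form a Ruelle cascade [4]. The tree is also a well-defined random set of configurations, so one can ask for the pressure and Gibbs measure of the original Hamiltonian restricted to it. The difficulty is that an ancestor competes both through its own energy and through the fields it exerts on later layers. We study this question for uniform sampling, which corresponds to the zero-magnetization fiber selected in Ref. [2]. Dilute shells are not treated here.

Ben Arous, Gayrard and Kuptsov [5] obtained random energy statistics for SK on unstructured samples of subexponential size. Concetti and Franchini [6] reached exponential samples for linear energies. The closest work is Ref. [2], which thins the layers hierarchically and measures each interface energy from an origin depending on the ancestor. This gives a different measure from the restricted Gibbs measure. That work already observes that overlaps exceed the shared volume fraction, and it writes a one-site recursion similar to ours for an auxiliary system. Bolthausen and Kistler [7] proved a Parisi formula for trees with independent disorder at each node, whereas here all nodes use the same couplings. Contucci and Mingione [8] studied nested fractional means over couplings, whereas ours run over spins.

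Theorem 1 gives the pressure on the tree for all block-constant variance profiles and all temperatures. Its external input is the formula of Chen, Issa and Mourrat [9] for the whole hypercube. We attach Gaussian marks to the partial configurations and realize them as a limit of high-degree interactions, following Derrida [3]. The sampled tree is then recovered by requiring large marks. Theorem 2 identifies the genealogy and overlaps for SK when the temperature is high or the sampling rates are below $1/8$ per site. It uses Guerra's interpolation [10], quadratic replica coupling [11] and Talagrand's halved exponents [12]. The cascade is identified through Ghirlanda–Guerra identities [13], as Bovier and Kurkova did for the GREM [14]. Here the interactions inside the layers supply enough identities.

Section 2 defines the tree and the functional, Section 3 evaluates the pressure, and Section 4 treats the Gibbs measure. The examples in Section 5 compare SK with the GREM and compute Rényi entropies of subsystems, including the visible layer of a Boltzmann machine.

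## 2 Hamiltonian, tree, and nested means

We first specify the network and its sampled states. Nested fractional means give an upper bound on the partition function, and the main formula states that the best such bound is exact.

### 2.1 General model and sampled states

The sites $V=\{1,\dots,N\}$ are divided into finitely many cells $U_s$, with $|U_s|/N\to\pi_s>0$. For $\beta>0$ and $\sigma\in\{-1,1\}^V$, set

$$
H(\sigma)=\frac{\beta}{\sqrt N}\sum_{i,j\in V}J_{ij}\sigma_i\sigma_j. \tag{2.1}
$$

The couplings are independent centered Gaussians, with arbitrary variances $\Delta_{ss'}\ge0$ for $i\in U_s$, $j\in U_{s'}$. In terms of the overlaps $R_s=|U_s|^{-1}\sum_{i\in U_s}\sigma_i\tau_i$, the covariance is $N\xi((R_s)_s)+o(N)$ uniformly, where

$$
\xi(x)=\beta^2\sum_{s,s'}\Delta_{ss'}\pi_s\pi_{s'}x_sx_{s'}.
$$

The cells are grouped into nonempty layers $V_1,\dots,V_L$, and $\ell(s)$ is the layer of cell $s$. As in Ref. [1], write

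$$
N_\ell=|V_\ell|,\qquad Q_\ell=V_1\cup\dots\cup V_\ell,\qquad p_\ell=\lim N_\ell/N,\qquad q_\ell=p_1+\dots+p_\ell.
$$

Each node at depth $\ell-1$ of the tree has $n_\ell$ children, where

$$
n_\ell=\lceil e^{Nr_\ell}\rceil,\qquad 0<r_\ell<p_\ell\log2. \tag{2.2}
$$

Each child receives a uniform configuration of $V_\ell$, independently of everything else. A leaf $\alpha$ thus carries a configuration $\sigma^\alpha$. Rectifying all samples by a ground state leaves their joint law with the disorder unchanged. We study

$$
Z_{\mathcal T}=\sum_\alpha e^{-H(\sigma^\alpha)},\qquad \mu(\alpha)=e^{-H(\sigma^\alpha)}/Z_{\mathcal T}.
$$

The depth of the last common ancestor is denoted by $\alpha\wedge\alpha'\in\{0,\dots,L\}$.

### 2.2 Nested fractional means

Let $\mathcal E=\{0<\lambda_1\le\dots\le\lambda_L\le1\}$, with the convention $\lambda_0=0$. For a function $F$ of independent variables $\omega_1,\dots,\omega_L$, define

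$$
X_L=F,\qquad X_{\ell-1}=\frac1{\lambda_\ell}\log\mathbb E_\ell\, e^{\lambda_\ell X_\ell},\qquad M_\lambda[F]=X_0, \tag{2.3}
$$

where $\mathbb E_\ell$ integrates $\omega_\ell$. In $M_\lambda[-H]$, the variable $\omega_\ell$ is a uniform configuration of $V_\ell$ and the disorder is fixed.

The *tilted law* $\nu$ has density $\prod_\ell e^{\lambda_\ell(X_\ell-X_{\ell-1})}$. The derivative of $X_\ell$ in a direction $G$ is $\nu(G\mid\omega_1,\dots,\omega_\ell)$.

The Gibbs variational principle, applied at each level, expresses $M_\lambda[F]$ as a supremum of functions linear in $F$ and in $(1/\lambda_\ell)_\ell$. It is therefore convex in these variables. Moreover, $M_\lambda[F+G]-M_\lambda[F]$ is the nested mean of $G$ under the conditional laws of $\nu$. Monotonicity of power means gives

$$
\nu(G)\le M_\lambda[F+G]-M_\lambda[F]\le\lambda_L^{-1}\log\nu(e^{\lambda_LG}). \tag{2.4}
$$

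In particular, $M_\lambda$ is $1$-Lipschitz for the supremum norm. By Gaussian concentration, the nested means below have fluctuations of order at most $\sqrt N$.

**Lemma 1.** *Consider a marked tree with at most $n_\ell$ children per node at depth $\ell-1$. Suppose the marks along each branch have the law of $(\omega_1,\dots,\omega_L)$. If $W$ is the sum of $e^F$ over the leaves and $\lambda\in\mathcal E$, then*

$$
\frac1{\lambda_1}\log\mathbb E W^{\lambda_1}\le M_\lambda[F]+\sum_\ell\frac{\log n_\ell}{\lambda_\ell}.
$$

*Proof.* Let $W_v$ be the sum below a node $v$ of depth $\ell$, and put $B_\ell=X_\ell+\sum_{t>\ell}\lambda_t^{-1}\log n_t$. Given the marks up to $v$, the mean of $W_v^{\lambda_\ell}$ is at most $e^{\lambda_\ell B_\ell}$. This is immediate at the leaves. If it holds at depth $\ell$, subadditivity of $w\mapsto w^{\lambda_\ell}$ bounds the conditional $\lambda_\ell$-th moment at the parent by

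$$
n_\ell\,\mathbb E_\ell e^{\lambda_\ell B_\ell}=e^{\lambda_\ell B_{\ell-1}}.
$$

For $\ell>1$, Jensen's inequality lowers the exponent to $\lambda_{\ell-1}$. For $\ell=1$, this is the claim. ∎

No independence between branches was used.

### 2.3 Layer functional and pressure

Let $v$ be a nonnegative nondecreasing step function, equal to $v_j$ on $[u_j,u_{j+1})$, where $0=u_0<\dots<u_{m+1}=1$. With independent standard Gaussians $z_j$, the one-spin Parisi functional is

$$
\phi(v)=\mathbb E_{z_0}M_{(u_1,\dots,u_m)}\Big[\log\cosh\Big(\sqrt{v_0}\,z_0+\sum_{j=1}^m\sqrt{v_j-v_{j-1}}\,z_j\Big)\Big]-\frac{v_m}2.
$$

It satisfies $\phi\le\phi(0)=0$ and the standard bound [10]

$$
|\phi(v)-\phi(v')|\le\tfrac12\|v-v'\|_{L^1}. \tag{2.5}
$$

Let $\mathcal X$ be the set of nondecreasing right-continuous paths $x:[0,1)\to[0,1]$, extended by $x=1$ on $[1,\infty)$. It is compact in $L^1[0,1]$. Define

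$$
S(x)=\sup_v\Big\{\phi(v)+\frac12\int_0^1x(u)v(u)\,du\Big\}. \tag{2.6}
$$

This function is nonnegative and lower semicontinuous, and $S(0)=0$.

We use the Hopf formula of Ref. [9] in the following form. Let $\zeta$ be a polynomial with nonnegative coefficients and no constant term. A centered Gaussian Hamiltonian $H_\zeta$ with covariance $N\zeta((R_s)_s)+o(N)$, uniformly, satisfies

$$
\lim_{N\to\infty}\frac1N\mathbb E\log\sum_\sigma e^{-H_\zeta(\sigma)}=\min_{x_s\in\mathcal X}\mathcal F_\zeta(x), \tag{2.7}
$$

$$
\mathcal F_\zeta(x)=\sum_s\pi_s\big(S(x_s)+\log2\big)+\frac12\int_0^1\big[\zeta(\mathbf 1)-\zeta(x(u))\big]du.
$$

No convexity is required. In the conventions of Ref. [9], this is the case $t=1/2$, $q=0$, with the sign reversed and one-spin initial condition $-\phi(2\,\cdot)$. Paths exceeding one can be omitted because (2.5) gives them $S=\infty$.

The *layer functional* runs each layer at its own scale:

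$$
\mathcal P(\lambda)=\min_{x_s\in\mathcal X}\Big\{\sum_s\frac{\pi_s}{\lambda_{\ell(s)}}S(x_s)+\frac12\int_0^\infty\Big[\xi(\mathbf1)-\xi\big((x_s(u/\lambda_{\ell(s)}))_s\big)\Big]du\Big\}. \tag{2.8}
$$

**Theorem 1.** *For every network (2.1) and every $\beta>0$, the following limits hold in probability and in $L^1$.*

*(a) For every $\lambda\in\mathcal E$, $N^{-1}M_\lambda[-H]\to\mathcal P(\lambda)$.*

*(b) For all rates (2.2),*

$$
\frac1N\log Z_{\mathcal T}\longrightarrow\Theta(r):=\min_{\lambda\in\mathcal E}\Big\{\mathcal P(\lambda)+\sum_\ell\frac{r_\ell}{\lambda_\ell}\Big\}. \tag{2.9}
$$

The limit of the mean in (b) also holds for independent centered couplings with the same variances and uniformly bounded third absolute moments. The replacement bound of Ref. [1, Sec. 2.1] applies at fixed tree and gives an error $O(N^{-1/2})$.

## 3 Gaussian marks and evaluation of the pressure

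We prove Theorem 1 by solving a model with marks on the whole hypercube. Both parts then follow from differentiability of its pressure. Convergence in probability suffices, since $N^{-1}\max|H|$ is bounded in $L^2$.

Two elementary facts will be used repeatedly.

- **(T)** A convex function touched from above at an interior point by a differentiable function is differentiable there, with the same gradient.
- **(C)** Suppose $N^{-1}\log\sum e^{F+tNG}$ converges in probability, for $t$ near zero, to a deterministic function differentiable at zero. Then, by Chernoff's bound, $G$ concentrates at that derivative under the Gibbs measure proportional to $e^F$.

### 3.1 Frozen layers

**Lemma 2.** *For $x\in\mathcal X$ and $0<\theta\le1$,*

$$
S(x(\cdot/\theta))+\log2=\theta^{-1}\big(S(x)+\log2\big).
$$

*Proof.* Take $\theta<1$. The rescaled path equals one on $[\theta,1)$. By (2.5), raising $v$ on that interval cannot decrease the expression in (2.6). We may therefore set $v=K$ there and let $K\to\infty$.

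Write $\bar v=v(\theta-)$. Since $0\le2\cosh\theta y-(2\cosh y)^\theta\le1$, we have, uniformly in $y$,

$$
\frac1\theta\log\mathbb E\big(2\cosh(y+\sqrt{K-\bar v}\,z)\big)^\theta=\frac\theta2(K-\bar v)+\frac1\theta\log(2\cosh\theta y)+o(1).
$$

Put $\tilde v(u)=\theta^2v(\theta u)$. The remaining steps of the recursion give

$$
\phi(v)+\log2+\tfrac12(1-\theta)K\longrightarrow\theta^{-1}\big(\phi(\tilde v)+\log2\big).
$$

Also $\int_0^\theta x(u/\theta)v(u)\,du=\theta^{-1}\int_0^1x\tilde v$. Take the supremum over $\tilde v$. ∎

For a family of paths, let $\lambda_\ell(x)$ be the length of the interval on which $x_s<1$ for some cell in $Q_\ell$. Lemma 2 shows that $S(1)=\infty$, so $\lambda(x)\in\mathcal E$ whenever $\mathcal F_\xi(x)<\infty$. It also gives

$$
\bar{\mathcal P}(\lambda):=\mathcal P(\lambda)+\sum_\ell\frac{p_\ell\log2}{\lambda_\ell}=\min\{\mathcal F_\xi(x):\lambda_\ell(x)\le\lambda_\ell\text{ for all }\ell\}. \tag{3.1}
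$$

Thus $\bar{\mathcal P}$ is nonincreasing in each exponent and, by compactness, lower semicontinuous. Since $\mathcal P\ge0$ and $r_1>0$, the minimum in (2.9) is attained.

### 3.2 Pressure with Gaussian marks

Attach an independent standard Gaussian $g_\ell(\sigma_{Q_\ell})$ to every partial configuration. For $b\in\mathbb R^L$, define

$$
Z(b)=\sum_\sigma\exp\Big(-H(\sigma)+\sqrt N\sum_\ell b_\ell\, g_\ell(\sigma_{Q_\ell})\Big).
$$

**Lemma 3.** *In mean and in probability,*

$$
\frac1N\log Z(b)\longrightarrow\Pi(b):=\min_{\lambda\in\mathcal E}\Big\{\bar{\mathcal P}(\lambda)+\frac12\sum_\ell b_\ell^2\lambda_\ell\Big\}. \tag{3.2}
$$

*The function $\Pi$ is differentiable, and $\partial_\ell\Pi(b)=b_\ell\lambda_\ell$ for every minimizer $\lambda$.*

*Proof.* Let $Z_k(b)$ be obtained by replacing the $g_\ell$ with independent Gaussian fields of covariance $\prod_{s:\ell(s)\le\ell}R_s^k$. By (2.7), its limiting pressure is the minimum of

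$$
\mathcal F_\xi(x)+\frac12\sum_\ell b_\ell^2\int_0^1\Big(1-\prod_{s:\ell(s)\le\ell}x_s(u)^k\Big)du.
$$

The integrals increase to $\lambda_\ell(x)$ as $k\to\infty$. For increasing lower semicontinuous functions on a compact space, the minima converge to the minimum of the limit. By (3.1), this is $\Pi(b)$.

We next compare $Z_k(b)$ with $Z(b)$. Fix $0<\delta<1/2$, and let $\operatorname{ent}(\delta)$ be the binary entropy. Greedily color the configurations of each cell so that distinct configurations of the same color have $|R_s|\le1-2\delta$. At most $2e^{|U_s|\operatorname{ent}(\delta)}$ colors are needed. The product coloring has $m$ classes, with $\log m\le N\operatorname{ent}(\delta)+O(1)$.

In either model, Gaussian concentration shows that the mean log partition function exceeds the largest such mean over a single class by at most $\log m+C\sqrt{N\log m}$. The constant does not depend on $k$.

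Within a class, the two covariances differ by at most $N|b|^2(1-2\delta)^k$. Gaussian interpolation bounds the difference of the mean logarithms by the same amount. Hence

$$
\limsup_N\frac1N\big|\mathbb E\log Z(b)-\mathbb E\log Z_k(b)\big|\le\operatorname{ent}(\delta)+C\sqrt{\operatorname{ent}(\delta)}+|b|^2(1-2\delta)^k.
$$

Let $k\to\infty$ and then $\delta\to0$. Concentration gives convergence in probability. Finally, $\Pi$ is a limit of convex functions, so (T) applies to (3.2). ∎

### 3.3 Evaluation of the nested means

Fix $\lambda\in\mathcal E$. Let $\bar X_\ell$ be the recursion (2.3) for $-H$, with sums in place of uniform averages. Part (a) is equivalent to $\bar X_0/N\to\bar{\mathcal P}(\lambda)$.

*Lower bound.* Apply Lemma 1 at fixed $H$ to the complete tree, with $n_\ell=2^{N_\ell}$ and marks $(\sigma_{V_\ell},g_\ell)$. Relabeling by a uniform sign vector gives each branch the required law. We obtain

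$$
\mathbb E\log Z(b)\le\mathbb E\bar X_0+\frac N2\sum_\ell b_\ell^2\lambda_\ell. \tag{3.3}
$$

For $\epsilon>0$, maximize

$$
\Pi(\sqrt a)-\tfrac12a\cdot\lambda+\epsilon\sum_\ell\log a_\ell
$$

over $a\in(0,\infty)^L$, with the square root taken coordinatewise. A maximizer exists because $\Pi(\sqrt a)\le\bar{\mathcal P}(\lambda/2)+a\cdot\lambda/4$.

Let $\lambda'$ minimize (3.2) at $b=\sqrt a$. Stationarity gives $a_\ell(\lambda_\ell-\lambda'_\ell)=2\epsilon$. In particular $\lambda'_\ell<\lambda_\ell$, and

$$
\Pi(\sqrt a)-\tfrac12a\cdot\lambda=\bar{\mathcal P}(\lambda')-L\epsilon\ge\bar{\mathcal P}(\lambda)-L\epsilon.
$$

With (3.3), this gives $\liminf\mathbb E\bar X_0/N\ge\bar{\mathcal P}(\lambda)$.

*Upper bound.* Put $e_\ell=-\log\bar\Phi(g_\ell)$, where $\bar\Phi$ is the Gaussian upper tail. These marks are independent standard exponentials. Construct a configuration layer by layer, each time choosing the extension that maximizes $\bar X_\ell+e_\ell/\lambda_\ell$.

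At each step, the weights $w=e^{\lambda_\ell(\bar X_\ell-\bar X_{\ell-1})}$ of the extensions sum to one. The maximum is therefore below $\bar X_{\ell-1}-\lambda_\ell^{-1}\log N$ with conditional probability $\prod(1-Nw)_+\le e^{-N}$.

With probability tending to one, all marks satisfy $|g_\ell|\le2\sqrt N$. On that event, $e_\ell\le(g_\ell^+)^2/2+O(\log N)$. So, with probability tending to one, the selected configuration satisfies

$$
\bar X_0\le-H(\sigma)+\sum_\ell\frac{(g_\ell^+)^2}{2\lambda_\ell}+O(\log N).
$$

Choose $b_\ell=g_\ell^+/(\lambda_\ell\sqrt N)$, which lies in a fixed compact set. By convexity, the convergence in (3.2) is uniform in probability on that set. Consequently

$$
-H(\sigma)+\sum_\ell\frac{(g_\ell^+)^2}{\lambda_\ell}\le\log Z(b)\le N\bar{\mathcal P}(\lambda)+\sum_\ell\frac{(g_\ell^+)^2}{2\lambda_\ell}+o(N).
$$

The last two displays give $\bar X_0\le N\bar{\mathcal P}(\lambda)+o(N)$ in probability. Concentration completes the proof of (a).

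### 3.4 From marks to sampled states

The upper bound in (b) follows from Lemma 1, Markov's inequality and (a).

For the lower bound, fix $0<r'_\ell<r_\ell$ and set

$$
\eta_\ell=\sqrt{2(p_\ell\log2-r'_\ell)}.
$$

Minimizing first over $b$ in (3.2) gives

$$
\min_b\{\Pi(b)-b\cdot\eta\}=\min_\lambda\Big\{\bar{\mathcal P}(\lambda)-\sum_\ell\frac{\eta_\ell^2}{2\lambda_\ell}\Big\}=\Theta(r').
$$

The minimum is attained at $b_\ell=\eta_\ell/\lambda_\ell$, with $\lambda$ optimal for $r'$. There $\nabla\Pi(b)=\eta$. By (C), the Gibbs measure of $Z(b)$ concentrates on $|g_\ell/\sqrt N-\eta_\ell|\le\delta$, for every $\delta>0$. Thus, in probability, the set

$$
\mathcal C=\{\sigma:g_\ell(\sigma_{Q_\ell})\ge(\eta_\ell-\delta)\sqrt N\text{ for all }\ell\}
$$

satisfies

$$
\frac1N\log\sum_{\sigma\in\mathcal C}e^{-H(\sigma)}\ge\Theta(r')-\delta\sum_\ell b_\ell-o(1). \tag{3.4}
$$

For small $\delta$, this set is a percolation that retains each extension at depth $\ell$ with probability at most $e^{-N(\eta_\ell-\delta)^2/2}$.

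At each node of the sampled tree, use only the first $\operatorname{Poisson}(n_\ell/2)$ children. By a union bound, the probability that any node runs out of children tends to zero. After this Poissonization, each extension appears independently with probability

$$
1-\exp(-n_\ell2^{-N_\ell-1})=e^{-N(p_\ell\log2-r_\ell)+o(N)}.
$$

Keep one child for each extension that appears. For small $\delta$, the resulting percolation dominates $\mathcal C$. We can therefore couple the two, independently of $H$, so that the leaves contain $\mathcal C$ with probability tending to one.

Equation (3.4) now bounds $N^{-1}\log Z_{\mathcal T}$ from below. Let $\delta\to0$ and $r'\to r$. The function $\Theta$ is finite and concave on the open set (2.2), hence continuous. This proves Theorem 1. ∎

## 4 Overlaps and hierarchical weights

We now take SK, with $\Delta\equiv1$ and cells equal to layers. Its covariance is $N\beta^2R^2$, where $R=\sum_t(N_t/N)R_t$, and its critical point is $2\beta^2=1$. We reduce the functional to finitely many variables, locate its minimizer, and identify the Gibbs measure.

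### 4.1 One-site fields and finite functional

For a profile $0=\rho_0\le\dots\le\rho_L=1$ and independent standard Gaussians $z_j$, set

$$
h_\ell=\beta\sum_{j\le\ell}\sqrt{2(\rho_j-\rho_{j-1})}\,z_j.
$$

A site of layer $t$ is described by $F=\varepsilon h_L$, where $z_j$ belongs to level $j$ and the uniform spin $\varepsilon$ belongs to level $t$. Integrating levels $L,\dots,t$ gives

$$
M_\lambda[\varepsilon h_L]=\Psi_t+\beta^2\sum_{j\ge t}\lambda_j(\rho_j-\rho_{j-1}),\qquad \Psi_t=M_\lambda\big[\lambda_t^{-1}\log\cosh(\lambda_th_{t-1})\big]. \tag{4.1}
$$

With $B=\sum_\ell\lambda_\ell(\rho_\ell^2-\rho_{\ell-1}^2)$, define

$$
\mathcal A(\lambda,\rho)=\sum_tp_t\Psi_t+\beta^2\sum_\ell\lambda_\ell q_\ell(\rho_\ell-\rho_{\ell-1})-\frac{\beta^2}2B. \tag{4.2}
$$

Let $\nu_t$ be the tilted law of the site, and put

$$
c_{t,\ell}=\nu_t\big[\nu_t(\varepsilon\mid\omega_1,\dots,\omega_\ell)^2\big].
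$$

These numbers are nondecreasing in $\ell$. They vanish at $\ell=0$ by symmetry and equal one for $\ell\ge t$. Also $c_{t,t-1}=\nu_t[\tanh^2(\lambda_th_{t-1})]<1$. Brouwer's theorem gives a profile satisfying

$$
\rho_\ell=\sum_tp_tc_{t,\ell}=q_\ell+\sum_{t>\ell}p_tc_{t,\ell}. \tag{4.3}
$$

This has the form of the overlap formula in Ref. [1]. The prescribed squared magnetizations there are replaced by those induced by the shared ancestors.

**Theorem 2.** *Consider Gaussian SK with rates (2.2). Assume that $2\beta^2<1$, or that $r_\ell<p_\ell/8$ for every $\ell$. Then (2.9) has a minimizer $\lambda$ with $2\beta^2\lambda_L^2<1$. For any such minimizer and any solution $\rho$ of (4.3), the following hold.*

*(a) $\Theta(r)=\mathcal A(\lambda,\rho)+\sum_\ell r_\ell/\lambda_\ell$, and $(\lambda,\rho)$ minimizes this expression over all exponents and profiles.*

*(b) Under $\mathbb E\mu^{\otimes2}$, the differences $R_t-c_{t,\alpha\wedge\alpha'}$ and $R-\rho_{\alpha\wedge\alpha'}$ tend to zero in probability.*

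*(c) For every $n$, the array $(\alpha^a\wedge\alpha^b)_{a,b\le n}$ under $\mathbb E\mu^{\otimes n}$ converges in law to the genealogy of the Ruelle cascade with exponents $\lambda$.*

The limit law in (c) is specified by a sampling rule [15, Ch. 2]. Given the first $n$ leaves, the next one descends from a given depth-$j$ node containing $k\ge1$ of them with probability

$$
(k-\lambda_j)/n. \tag{4.4}
$$

This rule also covers equal exponents and exponents equal to one.

### 4.2 Interpolation for one and two states

Write $\langle\cdot\rangle_k$ for the law of two samples from a tilted law that share levels $1,\dots,k$ and are conditionally independent afterwards.

For $k<L$, let $M^{(k)}$ be the nested mean over such pairs of variables. Its exponents are $\tilde\lambda_j=\lambda_j/2$ for $j\le k$ and $\tilde\lambda_j=\lambda_j$ for $j>k$. If $F'$ denotes the second copy of $F$, then $M^{(k)}[F+F']=2M_\lambda[F]$, with tilted law $\langle\cdot\rangle_k$. Put

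$$
D_k=\sum_t\frac{N_t}N(R_t-c_{t,k})^2.
$$

**Lemma 4.** *For all exponents and profiles, $\mathcal P(\lambda)\le\mathcal A(\lambda,\rho)$. Equality holds if $2\beta^2\lambda_L^2<1$ and $\rho$ solves (4.3). In that case, for each $k<L$, $\mathbb E\langle D_k\rangle_k\to0$ under the tilted law of $-H$, and for some $\gamma>0$,*

$$
\mathbb EM^{(k)}[-H-H'+\gamma ND_k]\le2N\mathcal P(\lambda)+o(N). \tag{4.5}
$$

*Proof.* Give every site an independent copy of $h_L$, with its $j$-th Gaussian included in level $j$. Set

$$
F_u=-\sqrt u\,H+\sqrt{1-u}\sum_i\sigma_ih_{L,i},\qquad 0\le u\le1.
$$

With $\delta_\ell=\lambda_{\ell+1}-\lambda_\ell\ge0$, the tilted density is $\exp(\lambda_LF_u-\sum_{\ell<L}\delta_\ell X_\ell)$. Gaussian integration by parts gives

$$
\mathbb E\nu(-H)=\sqrt u\,N\beta^2\Big(\lambda_L-\sum_{\ell<L}\delta_\ell\mathbb E\langle R^2\rangle_\ell\Big),
$$

$$
\mathbb E\nu\Big(\sum_i\sigma_ih_{L,i}\Big)=2\sqrt{1-u}\,N\beta^2\Big(\lambda_L-\sum_{\ell<L}\delta_\ell\rho_\ell\mathbb E\langle R\rangle_\ell\Big).
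$$

Define $G(u)=N^{-1}(M_\lambda[F_0]-\mathbb EM_\lambda[F_u])-u\beta^2B/2$. Since $B=\lambda_L-\sum_{\ell<L}\delta_\ell\rho_\ell^2$,

$$
G(0)=0,\qquad G'(u)=\frac{\beta^2}2\sum_{\ell<L}\delta_\ell\,\mathbb E\langle(R-\rho_\ell)^2\rangle_\ell\ge0. \tag{4.6}
$$

At $u=0$ the sites factorize. Thus (4.1) and Theorem 1(a) give $G(1)\to\mathcal A-\mathcal P$, proving the inequality.

Assume now the two additional conditions. By (4.3) and Jensen's inequality, $(R-\rho_k)^2\le D_k+o(1)$ uniformly. Choose $\gamma>0$ with $2\lambda_L(\gamma+\beta^2\lambda_L)<1$. Fix $u_0\le1$, and for $u\le u_0$ consider

$$
\Phi(u)=\mathbb EM^{(k)}[F_u+F_u'+\gamma_uND_k],\qquad \gamma_u=\gamma+\beta^2\lambda_L(u_0-u).
$$

The same integrations by parts apply to the pair. Its field profiles are $\rho_\ell^{11}=\rho_\ell^{22}=\rho_\ell$ and $\rho_\ell^{12}=\rho_\ell^{21}=\rho_{\min(\ell,k)}$. Completing the squares gives three contributions to $\Phi'/N$, in addition to the derivative of $\gamma_u$.

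1. The constant term is
$$
-\frac{\beta^2}2\sum_j\tilde\lambda_j\sum_{a,b}\big[(\rho_j^{ab})^2-(\rho_{j-1}^{ab})^2\big]=-\beta^2B.
$$
2. Overlaps between two replicas of the pair give squares $(R^{ab}-\rho_\ell^{ab})^2$, with nonpositive coefficients $-\beta^2(\tilde\lambda_{\ell+1}-\tilde\lambda_\ell)/2$.
3. The overlap within the pair gives the mean of $\beta^2\lambda_L(R-\rho_k)^2$.

The derivative of $\gamma_u$ absorbs the third contribution. Hence $\Phi'\le-N\beta^2B+o(N)$.

At $u=0$, the products $\sigma_i\sigma'_i$ are independent under $\langle\cdot\rangle_k$, with mean $c_{t,k}$ on $V_t$. Hoeffding's lemma and Gaussian linearization give

$$
\big\langle e^{aN_t(R_t-c_{t,k})^2}\big\rangle_k\le(1-2a)^{-1/2},\qquad 0\le a<1/2.
$$

By (2.4), $\Phi(0)\le2M_\lambda[F_0]+O(1)$. Integrating the bound on $\Phi'$ yields, uniformly in $u_0$,

$$
\Phi(u_0)\le2\mathbb EM_\lambda[F_{u_0}]+2NG(u_0)+o(N). \tag{4.7}
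$$

The lower bound in (2.4) now gives $\gamma\mathbb E\langle D_k\rangle_k\le2G(u_0)+o(1)$ at time $u_0$. Inserting this into (4.6), we obtain $G'\le CG+o(1)$. Gronwall's inequality gives $G(1)\to0$. All remaining claims follow by taking $u_0=1$. ∎

### 4.3 Location of the exponents

We prove the existence of the minimizer in Theorem 2. There is nothing to show if $2\beta^2<1$. Otherwise, choose $\kappa<1$ with $r_\ell<\kappa p_\ell/8$ for all $\ell$, and minimize (2.9) under the extra constraint $2\beta^2\lambda_L^2\le\kappa$. It suffices to show that this constraint is inactive, because the objective is convex in $(1/\lambda_\ell)_\ell$.

Suppose instead that the minimizer has $\lambda_k<\lambda_{k+1}=\dots=\lambda_L=\theta$, where $k\ge0$ and $2\beta^2\theta^2=\kappa$. Let $\rho$ solve (4.3). Integrating the levels above $k$, the part of $\mathcal A+\sum r_\ell/\lambda_\ell$ that depends on their common exponent is

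$$
f(\theta)=(1-q_k)M_\lambda[\theta^{-1}\log\cosh\theta h_k]+\frac{\beta^2\theta}2(1-\rho_k)^2+\frac1\theta\sum_{t>k}r_t.
$$

Put $y=\theta h_k$. For every $t>k$, $c_{t,k}$ equals $c:=\nu_L(\tanh^2y)$, so $1-\rho_k=(1-q_k)(1-c)$. Using $y\tanh y-\log\cosh y\ge\frac12\tanh^2y$, we find

$$
\theta^2f'(\theta)\ge(1-q_k)\Big[\frac c2+\frac\kappa4(1-q_k)(1-c)^2\Big]-\sum_{t>k}r_t. \tag{4.8}
$$

To bound $c$, note that each tilt at a level $j\le k$ is a nondecreasing function of $|h_j|$. By Chebyshev's association inequality, it increases the conditional mean of any other such function. Gaussian convolution preserves this class of functions. Removing the tilts one at a time therefore bounds $c$ below by its untilted value.

The untilted variable $y$ is Gaussian with variance $w=\kappa\rho_k\le1$. Hence Cauchy–Schwarz gives

$$
c\ge\mathbb E\frac{y^2}{1+y^2}\ge\frac{w}{1+3w}\ge\frac{\kappa q_k}4.
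$$

If $c\ge1/4$, the bracket in (4.8) is at least $1/8$. Otherwise $(1-c)^2\ge1/2$, and the bracket is at least $\kappa q_k/8+\kappa(1-q_k)/8=\kappa/8$. In both cases $f'(\theta)>0$.

Decreasing $\theta$ slightly thus lowers $\mathcal A+\sum r_\ell/\lambda_\ell$. By Lemma 4, this function dominates the objective and equals it at $\lambda$, which contradicts minimality. The required minimizer exists, and Lemma 4 gives Theorem 2(a).

### 4.4 Overlaps and identification of the cascade

Fix $k<L$. Ordered pairs of leaves with $\alpha\wedge\alpha'=k$ form a tree with populations $n_j$ for $j\le k$ and at most $n_j^2$ for $j>k$. Apply Lemma 1 with exponents $\tilde\lambda$. Equation (4.5), concentration and Markov's inequality give

$$
\frac1N\log\sum_{\alpha\wedge\alpha'=k}e^{-H(\sigma^\alpha)-H(\sigma^{\alpha'})+\gamma ND_k}\le2\mathcal P(\lambda)+2\sum_j\frac{r_j}{\lambda_j}+o(1)=2\Theta(r)+o(1)
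$$

in probability. Dividing by $Z_{\mathcal T}^2$ and using Theorem 1(b),

$$
\mu^{\otimes2}(\alpha\wedge\alpha'=k,\ D_k>\epsilon)\le e^{-\gamma\epsilon N+o(N)}.
$$

This proves (b), since the case $\alpha=\alpha'$ is immediate. In particular,

$$
R_t^2=\sum_{j=1}^Ld_{tj}\mathbf 1\{\alpha\wedge\alpha'\ge j\}+o(1),\qquad d_{tj}=c_{t,j}^2-c_{t,j-1}^2, \tag{4.9}
$$

in $L^1(\mathbb E\mu^{\otimes2})$. The matrix $(d_{tj})$ is triangular with positive diagonal, hence invertible.

Let $\widehat H_t$ be the core of layer $t$, that is, the part of (2.1) with $i,j\in V_t$. Replace $H$ by $H+(a-1)\widehat H_t$, so that $\Delta_{tt}=a^2$. Theorem 1 gives limits $\mathcal P_a(\lambda)$ and $\Theta_a$, both convex in $a$.

By (2.8) and (T), $\mathcal P_a(\lambda)$ is differentiable in $a$. Moreover, $\Theta_a\le\mathcal P_a(\lambda)+\sum r_\ell/\lambda_\ell$, with equality at $a=1$. A second use of (T) shows that the two limits have the same derivative there. By convexity, the finite-volume mean derivatives converge to it.

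We compute these derivatives by integration by parts, using (4.9) for the tree and Lemma 4 for the nested mean. After dividing by $\beta^2p_t^2$, we obtain

$$
\sum_jd_{tj}\,\mathbb E\mu^{\otimes2}(\alpha\wedge\alpha'<j)\longrightarrow\sum_jd_{tj}\lambda_j.
$$

Inverting the matrix gives

$$
\mathbb E\mu^{\otimes2}(\alpha\wedge\alpha'\ge j)\longrightarrow1-\lambda_j. \tag{4.10}
$$

By (C) and uniform integrability, $\widehat H_t/N$ converges to a constant in $L^1(\mathbb E\mu)$. Let $\varphi$ be any function of the genealogy of $n$ leaves, and let $\mathbf E$ average over the disorder, the tree and the Gibbs samples. Integration by parts in $\mathbf E[\varphi\widehat H_t(\sigma^{\alpha^1})]$ gives

$$
n\,\mathbf E[\varphi R_t(1,n+1)^2]=\mathbf E\varphi\;\mathbf ER_t(1,2)^2+\sum_{m=2}^n\mathbf E[\varphi R_t(1,m)^2]+o(1).
$$

Substitute (4.9), invert $(d_{tj})$ again, and use (4.10). For every $j$,

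$$
n\,\mathbf E\big[\varphi\,\mathbf1\{\alpha^1\wedge\alpha^{n+1}\ge j\}\big]=\mathbf E\Big[\varphi\Big(1-\lambda_j+\sum_{m=2}^n\mathbf1\{\alpha^1\wedge\alpha^m\ge j\}\Big)\Big]+o(1).
$$

By exchangeability, every subsequential limit obeys (4.4). That rule determines the law inductively, since the enlarged genealogy is specified by the deepest previously visited ancestor of the new leaf. This proves (c). ∎

## 5 Examples

The SK example measures the effect of the fields exerted by ancestors. Boltzmann machines illustrate Theorem 1 for a nonconvex covariance.

### 5.1 Sherrington–Kirkpatrick model and GREM

Suppose the energies added at different nodes were independent Gaussians, with the blanket variances $N\beta^2(q_\ell^2-q_{\ell-1}^2)$. The pressure would be the GREM value [14,16]

$$
\Theta_{\rm GREM}=\min_{\lambda\in\mathcal E}\Big\{\mathcal G(\lambda)+\sum_\ell\frac{r_\ell}{\lambda_\ell}\Big\},\qquad \mathcal G(\lambda)=\frac{\beta^2}2\sum_\ell\lambda_\ell(q_\ell^2-q_{\ell-1}^2).
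$$

Its effective levels are the distinct values of its minimizer.

**Corollary.** *For SK at every temperature and all rates (2.2), $\Theta\le\Theta_{\rm GREM}$. The inequality is strict if the GREM has at least two effective levels.*

*Proof.* Take $\rho_\ell=q_\ell$ in Lemma 4. Monotonicity of power means gives

$$
\Psi_t\le\lambda_t^{-1}\log\mathbb E\cosh(\lambda_th_{t-1})=\beta^2\lambda_tq_{t-1}. \tag{5.1}
$$

Substitution in (4.2) yields $\mathcal P\le\mathcal G$. If $\lambda_1<\lambda_L$, inequality (5.1) is strict for $t=L$, because the function averaged over $z_1$ is not constant. Evaluate at the GREM minimizer. ∎

The GREM is nevertheless correct to leading order for small rates. With exponents $\epsilon\lambda$ and $\epsilon\to0$, equation (4.3) gives $\rho_\ell\to q_\ell$. Each $\Psi_t$ lies between the ordinary and annealed means of its argument, and these agree to first order. Thus $\epsilon^{-1}\mathcal P(\epsilon\lambda)\to\mathcal G(\lambda)$ locally uniformly.

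Now take rates $\epsilon^2r_\ell$, with $r_\ell/(q_\ell^2-q_{\ell-1}^2)$ strictly increasing. By convexity in the inverse exponents, the minimizers satisfy

$$
\lambda_\ell\sim\frac\epsilon\beta\sqrt{\frac{2r_\ell}{q_\ell^2-q_{\ell-1}^2}}.
$$

Theorem 2 therefore includes cascades with any prescribed finite number of distinct levels, at every temperature.

### 5.2 Restricted and deep Boltzmann machines

A deep Boltzmann machine is obtained by setting $\Delta_{ss'}=0$ unless the cells lie in adjacent architectural layers. Theorem 1 applies to any grouping of its cells into blanket layers.

The nested means also describe the unsampled network. For any network (2.1), take $L=2$ and $0<\theta<1$, and let $\mu_1$ be the marginal on $V_1$ of the Gibbs measure on the whole hypercube. Theorem 1(a) gives its Rényi entropy at every temperature:

$$
\frac1{N(1-\theta)}\log\sum_{\sigma_{V_1}}\mu_1(\sigma_{V_1})^\theta\longrightarrow\frac\theta{1-\theta}\big[\bar{\mathcal P}(\theta,1)-\bar{\mathcal P}(1,1)\big]. \tag{5.2}
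$$

Subsystem Rényi entropies of SK were studied by the replica method in Ref. [17].

For a restricted Boltzmann machine with visible layer $V_1$, hidden layer $V_2$ and $\Delta_{12}=\Delta_{21}=1$, the functional is

$$
\mathcal P(\theta,1)=\min_{x_1,x_2\in\mathcal X}\Big\{\frac{p_1}\theta S(x_1)+p_2S(x_2)+\beta^2p_1p_2\int_0^1\big[1-x_1(u/\theta)x_2(u)\big]du\Big\}.
$$

## 6 Conclusions

For block-constant dense networks on uniformly sampled blanket trees with rates (2.2), the pressure is given by the layer functional (2.8) and the minimization (2.9). The exponent of a layer is a level by which that layer and all earlier ones have frozen.

For SK under the conditions of Theorem 2, the hierarchical structure proposed in Blanket theory holds for the full Hamiltonian. The genealogy is a Ruelle cascade, and the last common ancestor fixes the overlap. The fields of the ancestors enter through (4.2) and (4.3), and they make the pressure strictly smaller than a GREM prediction with several levels. We have not identified the Gibbs measure outside those conditions, nor the pressure for dilute shells centered at the ground state.
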